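# Global convergence of network training and of the substitution method in current density impedance imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that two solvers for current density impedance imaging (CDII) recover the conductivity without a good initial guess, in every dimension. The first trains a pair of tanh networks by stochastic gradient descent from random initialization. For smooth conductivities, it turns $n$ noisy samples into a reconstruction with $C^2$ error $n^{-1/2+\varepsilon}$ in polynomial time. This bound includes the optimization error, allows critical points of the voltage, and is optimal up to $\varepsilon$. The second solver is the classical substitution $\gamma\leftarrow|J|/|\nabla u|$, truncated to the admissible interval. It converges in norm from every initial guess, even for merely measurable conductivities, although the inverse map is discontinuous on that class. Both results rest on a jointly convex energy whose gradient consists of the physics-informed residuals.

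## 1. Introduction

Boundary measurements determine the conductivity of a body only in a very unstable way. CDII uses interior information instead. One boundary voltage is applied, and the magnitude $a=\gamma|\nabla u|$ of the resulting current is obtained by magnetic resonance imaging. The map $\gamma\mapsto a$ is nonlinear, so it is not clear that a practical solver will find $\gamma$.

Nachman, Tamasan and Timonov [15] proved uniqueness for Hölder conductivities through a weighted least gradient problem. Conditional stability was studied in [12, 13]. The simplest algorithm, J-substitution [11, 15], solves the forward problem and replaces $\gamma$ by $a/|\nabla u|$. It is defined only while the computed gradients do not vanish, and we know of no global theorem on the convergence of its conductivities. The split Bregman method of [14] converges globally, but the gradients are shown to converge only weakly. This does not control $a/|\nabla u|$.

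Neural solvers were analyzed by Jin, Li and Lu [9], who use the least gradient functional, and by Duan, Jiao, Lu and Yang [5], whose work is our starting point. The physics-informed neural networks of [5], called CDII-PINNs, couple a conductivity network and a voltage network through a least-squares loss. Their analysis bounds the residual, and leaves open both the optimization error and the error in the conductivity. Later work on neural solvers includes convergence to zero training loss [6] and error estimates for inverse source and potential problems [8, 10]. These results do not show that training recovers a diffusion coefficient.

We make two contributions.

- We give a complete error analysis, from random initialization to the conductivity, with the nearly parametric rate $n^{-1/2+\varepsilon}$ (Theorem 4.5). When the current does not vanish, it applies to the loss of [5] with a suitable regularization functional. To our knowledge, this is the first guarantee of this kind for a neural solver of a nonlinear conductivity problem.
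- We prove that truncated J-substitution converges strongly from every initial guess, with no smoothness assumption and no penalty. With early stopping it is a regularization method (Theorem 4.6). For smooth conductivities we also bound the number of forward solves (Corollary 4.7).

Section 2 fixes the notation and Section 3 describes the algorithms. The results are stated in Section 4 and discussed in Sections 5 and 6. All proofs are in Section 7.

## 2. Preliminary

### 2.1. Problem formulation

Let $U\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain such that $\mathbb R^d\setminus\bar U$ is connected, and let $f\in H^{1/2}(\partial U)$. For $0<\gamma_-<\gamma_+$, the admissible set is
$$\mathcal K=\{\gamma\in L^\infty(U):\gamma_-\le\gamma\le\gamma_+\}.$$
We work with the resistivity $\rho=1/\gamma$, which takes values in $[\rho_-,\rho_+]=[1/\gamma_+,1/\gamma_-]$. Let $u_\rho\in H^1(U)$ solve
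$$\nabla\cdot(\rho^{-1}\nabla u)=0\ \text{ in }U,\qquad u=f\ \text{ on }\partial U,$$
and put $J_\rho=\rho^{-1}\nabla u_\rho$. A dagger marks the true quantities, and $a=|J^\dagger|$.

The sampled data are
$$Y_i=a(X_i)+\xi_i\quad\text{and}\quad f(\bar X_i),\qquad i=1,\dots,n.$$
Here $X_i$ is uniform on $U$, $\bar X_i$ is uniform on $\partial U$, and all $X_i,\bar X_i,\xi_i$ are independent. The $\xi_i$ are identically distributed, with mean zero, known variance $\delta^2$ and finite fourth moment.

We write $\|\cdot\|$ for the norm of $L^2(U)$. Integrals are over $U$, and $C^j$ norms over $\bar U$, unless indicated otherwise. The constants in $\lesssim$ and the positive constants $c,C$ do not depend on the sample size or the iteration index.

### 2.2. Neural networks

We use networks of the form
$$x\mapsto m^{-1/2}\sum_{j=1}^m c_j\tanh(z_j\cdot\hat x),\qquad \hat x=(x,1),\quad z_j\in\mathbb R^{d+1}.$$
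Let $g_\theta=(\rho_\theta,u_\theta)$ be a pair of such networks, where $\theta$ collects all their parameters. At the initial parameter $\theta_0$, every $c_j$ is zero and the $z_j$ are independent with the Student density
$$\pi_s(z)\propto(1+|z|^2)^{-(s+d+1)},\qquad s\in\mathbb N.$$
This density has a finite moment of order $2s$. Both layers are trained.

## 3. Method

For nonnegative $b\in L^2(U)$, consider
$$\mathcal E_b(\rho,u)=\int\frac{|\nabla u|^2}{\rho}+b^2\rho,\qquad \Psi_b(\rho)=\mathcal E_b(\rho,u_\rho)=\min_{u|_{\partial U}=f}\mathcal E_b(\rho,u).$$
This is the classical half-quadratic form [3] of the least gradient functional, and it is jointly convex. The partial gradients of $\mathcal E_a$ are $a^2-\gamma^2|\nabla u|^2$ and $-2\nabla\cdot(\gamma\nabla u)$. Up to factors, these are the residuals that CDII-PINNs square.

Since $J_\rho$ is divergence free, $\int\nabla u_{\rho'}\cdot J_\rho=\int\nabla u_\rho\cdot J_\rho=\Psi_0(\rho)$. Expanding a square gives
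$$\Psi_0(\rho')-\Psi_0(\rho)+\int(\rho'-\rho)|J_\rho|^2=\int\rho'|J_{\rho'}-J_\rho|^2 .$$
This identity and its symmetrization yield
$$\Psi_a(\rho)-\Psi_a(\rho^\dagger)=\int\rho\,|J_\rho-J^\dagger|^2,\tag{3.1}$$
$$\int(\rho-\rho^\dagger)(a^2-|J_\rho|^2)=\int(\rho+\rho^\dagger)|J_\rho-J^\dagger|^2.\tag{3.2}$$

The output of a network need not be positive. For training, we therefore fix $M>\sup a$ and replace $|E|^2/\rho$ by
$$H(\rho,E)=\max_{|J|\le M}\big(2J\cdot E-\rho|J|^2\big).$$
This function is convex and Lipschitz on $\mathbb R\times\mathbb R^d$. It equals $|E|^2/\rho$ when $|E|<M\rho$, and $2M|E|-M^2\rho$ otherwise. We also fix a smooth positive function $\Gamma$ on $\mathbb R$ with $\Gamma(t)=1/t$ on $[\rho_-,\rho_+]$.

For $g=(\rho,u)$ and $\gamma=\Gamma(\rho)$, define
$$\Phi_i(g)=|U|\big[H(\rho,\nabla u)+(Y_i^2-\delta^2)\rho\big](X_i)+2M|\partial U|\,|u-f|(\bar X_i),$$
$$L_i(g)=\big(Y_i-\gamma|\nabla u|(X_i)\big)^2+\big(\nabla\cdot(\gamma\nabla u)(X_i)\big)^2+(u-f)^2(\bar X_i).$$
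The training loss is $F_i=\Phi_i+\beta L_i$ with $\beta\ge0$. A bar denotes the average over $i$. For $\beta>0$, $\bar F/\beta$ is the loss of [5] with regularization functional $\bar\Phi$ and parameter $\alpha=1/\beta$.

Derivatives are computed by the chain rule, with a fixed measurable choice of subgradient at the kinks of $H$ and $|\cdot|$. For $g$ in a bounded subset of $C^2$,
$$|\Phi_i'(g)[\dot g]|+|L_i'(g)[\dot g]|\lesssim(1+Y_i^2)\|\dot g\|_{C^2}.\tag{3.3}$$

**Algorithm 1 (network training).**

1. Draw $\theta_0$ as in Section 2.2.
2. For $k=0,\dots,K-1$, draw $i_k$ uniformly from $\{1,\dots,n\}$ and set $\theta_{k+1}=\theta_k-\tau\nabla_\theta F_{i_k}(g_{\theta_k})$.
3. Draw $k$ uniformly from $\{0,\dots,K-1\}$, and return $\tilde\gamma_n=\Gamma(\rho_{\theta_k})$ and $\tilde u_n=u_{\theta_k}$.

The second algorithm minimizes $\mathcal E_b$ alternately in $u$ and $\rho$. It is the iteration of [15], with the truncation used in [3].

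**Algorithm 2 (substitution).** Given data $b$ and any $\gamma_0\in\mathcal K$, repeat the following steps for $k=0,1,\dots$

1. Solve the forward problem with conductivity $\gamma_k$, obtaining $u_k$.
2. Set $\gamma_{k+1}=\min\{\gamma_+,\max\{\gamma_-,\,b/|\nabla u_k|\}\}$.

Here $b/0=\infty$ if $b>0$, and $\gamma_k$ is left unchanged where $b=|\nabla u_k|=0$.

## 4. Error analysis

Algorithm 1 is analyzed under the first assumption below, and Algorithm 2 under the second.

**Assumption 4.1 (Smooth setting).** The boundary $\partial U$ and the function $f$ are $C^\infty$, and $\gamma^\dagger\in\mathcal K\cap C^\infty(\bar U)$. At each point of $\partial U$, some tangential derivative of $f$ of positive order is nonzero.

Every Morse function $f$ qualifies. The voltage may have critical points.

**Assumption 4.2 (Measurable setting).** We have $\gamma_-<\operatorname{ess\,inf}\gamma^\dagger\le\operatorname{ess\,sup}\gamma^\dagger<\gamma_+$, and $a>0$ almost everywhere.

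The condition on $a$ is necessary, since changing $\gamma^\dagger$ on $\{a=0\}$ does not change the data.

### 4.1. Approximation error

The first lemma locates a good parameter $\theta^*$ at bounded distance from the initialization. We write $D$ for the derivative in $\theta$, and $g^\dagger=(\rho^\dagger,u^\dagger)$.

**Lemma 4.3.** Suppose Assumption 4.1 holds, $s\ge6$ and $m\ge n^3$. There are constants $R,C$ and a parameter $\theta^*=\theta^*(\theta_0)$ with $|\theta^*-\theta_0|\le R$ such that, with probability tending to one, every $\theta$ with $|\theta-\theta^*|\le R+1$ satisfies
$$\|g_\theta\|_{C^s}\le C,\qquad \|Dg_\theta[\dot\theta]\|_{C^2}\le C|\dot\theta|\ \text{ for all }\dot\theta,$$
$$\big\|Dg_\theta[\theta-\theta^*]-(g_\theta-g^\dagger)\big\|_{C^2}\le C/n .$$

The proof is in Section 7.1.

### 4.2. Statistical error

Up to a small sampling error, the empirical loss increases along rays from the truth. This holds on balls of any fixed radius. Put $r=\lfloor d/2\rfloor+1$ and $\omega_n=n^{-1/2}\log n$.

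**Lemma 4.4.** Suppose Assumption 4.1 holds. Let $0<\varepsilon<1/3$ and $p=2/(1-\varepsilon)$. There is $s_0\ge6$ such that, for all $s\ge s_0$ and $B>0$, there exist $c,C,\beta_0>0$ with the following property. Assume that
$$\beta=0,\qquad\text{or}\qquad a>0\text{ on }\bar U\ \text{ and }\ 0\le\beta\le\beta_0.\tag{4.1}$$
Then, with probability tending to one, every $g$ with $\|g\|_{C^s}\le B$ satisfies
$$\bar F'(g)[g-g^\dagger]\ge c\,\|g-g^\dagger\|_{C^{r+1}}^p-C\omega_n^{2/(1+\varepsilon)}.$$

The proof is in Section 7.2. The number $s_0$ depends only on $\varepsilon$, $d$ and the largest order of vanishing of $\nabla u^\dagger$.

### 4.3. Convergence rate

**Theorem 4.5 (Global convergence of training).** Suppose Assumption 4.1 holds, and let $0<\varepsilon<1/3$ and $s\ge s_0$. There is $\beta_0>0$, independent of $n$, for which the following is true. Run Algorithm 1 with $\beta$ as in (4.1) and
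$$m=n^3,\qquad \tau=1/n,\qquad K=\lceil n^{2-\varepsilon}\rceil .$$
Then, with probability tending to one as $n\to\infty$,
$$\|\tilde\gamma_n-\gamma^\dagger\|_{C^2}+\|\tilde u_n-u^\dagger\|_{C^2}\le n^{-1/2+\varepsilon}.$$

The proof is in Section 7.3. The algorithm contains no projection, and the bounds on the networks that [5] assumes are here a consequence of the dynamics. Under Gaussian noise, even a constant conductivity cannot be estimated at a minimax rate faster than $n^{-1/2}$, so the exponent is optimal up to $\varepsilon$.

On the same event, the excess risk of [5] obeys
$$\big\|\tilde\gamma_n|\nabla\tilde u_n|-a\big\|^2+\|\nabla\cdot(\tilde\gamma_n\nabla\tilde u_n)\|^2+\|\tilde u_n-f\|_{L^2(\partial U)}^2\lesssim n^{-1+2\varepsilon}.$$
The bound in [5] is stated in expectation and omits the optimization error. Its exponent is below $1/(7d)$ at every level of smoothness.

### 4.4. The substitution method

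**Theorem 4.6 (Global convergence of substitution).** Suppose Assumption 4.2 holds, and fix any $\gamma_0\in\mathcal K$.

(i) If $b=a$, then $\gamma_k\to\gamma^\dagger$ in $L^q(U)$ for every $q<\infty$, and $u_k\to u^\dagger$ in $H^1(U)$. The currents $J_k=\gamma_k\nabla u_k$ satisfy
$$\|J_k-J^\dagger\|\lesssim(k+1)^{-1/2}\,\|a(\gamma_0-\gamma^\dagger)\|,\tag{4.2}$$
with a constant independent of $\gamma_0$.

(ii) Let $\gamma_k^\eta$ be the iterates for data $b^\eta\ge0$ with $\|b^\eta-a\|\le\eta$. If $k(\eta)\to\infty$ and $\eta\,k(\eta)\to0$ as $\eta\to0$, then $\gamma^\eta_{k(\eta)}\to\gamma^\dagger$ in $L^q(U)$ for every $q<\infty$.

An $O(1/k)$ bound on the energy is typical of convex alternating minimization [1]. The main content of the theorem is the norm convergence of the conductivities, which no energy bound implies (Example 5.1). The standard theory of nonlinear iterative regularization [7] gives such convergence only locally, under a tangential cone condition.

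For smooth conductivities, occasional smoothing gives a rate. Let $S_h\subset H^1(U)$ be finite-dimensional spaces with $L^2$ projections $\Pi_h$. Suppose that $\|\varphi\|_{H^1}\lesssim h^{-1}\|\varphi\|$ on $S_h$, and that $\|\Pi_h\rho^\dagger-\rho^\dagger\|\lesssim h^\ell$.

**Corollary 4.7.** Suppose both assumptions hold, $a>0$ on $\bar U$, and $b=a$. After every $\lceil C_1h^{-2}\rceil$ steps, restart Algorithm 2 from the resistivity $\Pi_h(1/\gamma_k)$, truncated to $[\rho_-,\rho_+]$. If $C_1$ is large enough, then $O(h^{-2}\log(1/h))$ forward solves give an $L^2$ error $O(h^\ell)$ in the conductivity, from any initial guess.

Both results are proved in Section 7.4.

## 5. Examples and discussions

**Example 5.1 (The inverse map is discontinuous on $\mathcal K$).** Let $U=(0,1)^2$, $f=y$, $\gamma^\dagger=1$ and $[\rho_-,\rho_+]=[\frac12,2]$. For $j\in\mathbb N$, put
$$\rho=1+\tfrac12\sin2\pi jy,\qquad v=y+\min\{1,jx,j(1-x)\}\,\frac{1-\cos2\pi jy}{4\pi j}.$$
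Then $v=f$ on $\partial U$, and $\nabla v$ is bounded uniformly in $j$. Moreover, $\nabla v=(0,\rho)$ outside a set of area at most $2/j$. Hence $\Psi_a(\rho)\le\mathcal E_a(\rho,v)\le2+C/j$.

Since $\Psi_a(\rho^\dagger)=2$, identity (3.1) gives $\|J_\rho-J^\dagger\|^2\lesssim1/j$. Yet $\|\rho-\rho^\dagger\|^2=1/8$. Thus Theorem 4.6 cannot follow from a stability estimate. It says that the iteration does not develop persistent laminates of this kind.

**Example 5.2 (The topological assumption is needed).** On an annulus, let $f$ be constant on each boundary circle. All radial resistivities with the same total resistance produce the same current.

**Remark 5.3 (Scope).** Theorem 4.5 concerns wide networks in the lazy regime [4], and we have not optimized $m$ or $K$. It does not cover the $L^2$ and total variation regularizers used in the experiments of [5]. Theorem 4.6 makes no claim about the iteration without truncation.

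## 6. Conclusions

The physics-informed residuals of CDII form the gradient of a convex energy. Stochastic gradient descent on this energy recovers smooth conductivities at a nearly parametric rate. Alternating minimization of it recovers measurable conductivities in norm. Neither method needs a good initial guess. Training guarantees for narrow networks and for discontinuous conductivities remain open.

## 7. Proofs

### 7.1. The proof of the approximation error bound

By elliptic regularity, $u^\dagger\in C^\infty(\bar U)$. It suffices to treat one network and one target $G\in\{\rho^\dagger,u^\dagger\}$, extended to a function in $C_c^\infty(\mathbb R^d)$.

*Step 1: an integral representation.* We use the ridgelet formula (see [16]) and include its derivation. Take a real even function $\chi\ne0$ whose Fourier transform is smooth, nonnegative and supported in $\{1\le|\lambda|\le2\}$. The Fourier transform of $\tanh'$ is $\pi\lambda/\sinh(\pi\lambda/2)$, which has no zeros. Hence there is a real Schwartz function $\zeta$, with $\hat\zeta$ supported in the same set, such that
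$$\int_{\mathbb R}\zeta(t')\tanh(t+t')\,dt'=\chi(t).$$
Indeed, Fourier division matches the derivatives of the two sides, and both sides vanish at infinity because $\int_{\mathbb R}\zeta=0$.

For $z=(z',z'')\in\mathbb R^d\times\mathbb R$, put
$$\mathcal R(z)=\int_{\mathbb R^d} G(y)\zeta(z'\cdot y+z'')\,dy=\frac1{2\pi}\int_{\mathbb R}\hat\zeta(\lambda)e^{i\lambda z''}\hat G(-\lambda z')\,d\lambda .$$
Integration by parts in $\lambda$ shows that $\mathcal R$ decays faster than every power of $|z|$. Furthermore,
$$\int_{\mathbb R}\mathcal R(z)\tanh(z\cdot\hat x)\,dz''=\int_{\mathbb R^d} G(y)\chi(z'\cdot(x-y))\,dy=\frac1{2\pi}\int_{\mathbb R}\hat\chi(\lambda)e^{i\lambda z'\cdot x}\hat G(\lambda z')\,d\lambda .$$
Integrating in $z'$ gives $(2\pi)^{d-1}G(x)\int_{\mathbb R}\hat\chi(\lambda)|\lambda|^{-d}d\lambda$, a positive multiple of $G(x)$. Therefore
$$G(x)=\mathbb E_{z\sim\pi_s}\big[\psi(z)\tanh(z\cdot\hat x)\big],$$
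where $\psi$ is a constant multiple of $\mathcal R/\pi_s$. In particular, $\psi$ is bounded and rapidly decreasing.

*Step 2: the comparison parameter.* Let $z_j^0$ be the initial inner weights. Let $\theta^*$ have these inner weights and the outer weights $c_j^*=m^{-1/2}\psi(z_j^0)$. Then $|\theta^*-\theta_0|\le\sup|\psi|$.

The network $G_{\theta^*}$ is an average of $m$ independent bounded elements of $H^{r+2}(U)$ with mean $G$. Hence $\mathbb E\|G_{\theta^*}-G\|_{H^{r+2}}^2\lesssim1/m$. By Sobolev embedding, Chebyshev's inequality and the law of large numbers, with probability tending to one,
$$\|G_{\theta^*}-G\|_{C^2}\le m^{-1/3},\qquad \frac1m\sum_j(1+|z_j^0|)^{2s}\le C.\tag{7.1}$$

*Step 3: estimates on the ball.* If $|\theta-\theta^*|\le R+1$, then $\sum c_j^2+\sum|z_j-z_j^0|^2\lesssim1$. Also, $\|\tanh(z\cdot\hat x)\|_{C^s}\lesssim(1+|z|)^s$, and the same bound holds for its derivative in $z$. The first two estimates of the lemma now follow from the Cauchy–Schwarz inequality and (7.1).

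For the third, $DG_\theta[\theta-\theta^*]-(G_\theta-G_{\theta^*})$ equals
$$m^{-1/2}\sum_j\Big[c_j^*\big(\tanh(z_j^0\cdot\hat x)-\tanh(z_j\cdot\hat x)\big)+c_j\tanh'(z_j\cdot\hat x)\,(z_j-z_j^0)\cdot\hat x\Big].$$
Its $C^2$ norm is at most
$$Cm^{-1/2}\max_j(1+|z_j^0|)^2\sum_j(|c_j^*|+|c_j|)\,|z_j-z_j^0|\lesssim m^{-1/2+1/s}\le m^{-1/3}.$$
Since $m^{-1/3}\le1/n$, this and (7.1) prove Lemma 4.3. ∎

### 7.2. The proof of the statistical error bound

Let $g=(\rho,u)$ with $\|g\|_{C^s}\le B$. Constants may depend on $s$ and $B$. Put
$$\sigma=\rho-\rho^\dagger,\qquad w=u-u^\dagger,\qquad e=\nabla u-\rho J^\dagger=\nabla w-\sigma J^\dagger,$$
$$N=\|g-g^\dagger\|_{C^{r+1}},\qquad Q=\|e\|^2+\|w\|_{L^2(\partial U)}^2 .$$
We take $s>r+1$, so $N$ and $Q$ are bounded. The first two steps show that
$$Q\gtrsim N^p.\tag{7.2}$$

*Step 1: a Poincaré inequality along equipotential surfaces.* Since $\mathbb R^d\setminus\bar U$ is connected, Alexander duality and de Rham's theorem show that every smooth closed $(d-1)$-form on $\bar U$ is exact. Thus $J_i^\dagger=\sum_j\partial_jA_{ij}$ for a smooth antisymmetric matrix field $A$. By antisymmetry, the vector field $\mathbf v_j=\sum_iA_{ij}\partial_iu^\dagger$ satisfies
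$$\nabla\cdot\mathbf v=\rho^\dagger a^2,\qquad \mathbf v\cdot J^\dagger=0.\tag{7.3}$$
In particular, $\mathbf v\cdot\nabla w=\mathbf v\cdot e$. With $\nu$ the outer normal, we get
$$\int\rho^\dagger a^2|w|=\int_{\partial U}|w|\,\mathbf v\cdot\nu-\int\operatorname{sgn}(w)\,\mathbf v\cdot e\lesssim Q^{1/2}.\tag{7.4}$$

*Step 2: removing the weight.* The field $\nabla u^\dagger$ does not vanish to infinite order at any point of $\bar U$. On $\partial U$, this follows from the assumption on $f$. In $U$, it is Aronszajn's strong unique continuation theorem, since $u^\dagger$ is not constant. The smooth function $a^2=|J^\dagger|^2$ inherits this property. By compactness, there is an integer $\kappa$ with $\max_{|\alpha|\le\kappa}|\partial^\alpha a^2|\ge c$ on $\bar U$.

Take $s>r+1+\kappa$. We claim that, for $\varphi$ in a bounded subset of $C^s$,
$$\|\varphi\|_{C^{r+1}}\lesssim\Big(\int a^2|\varphi|\Big)^{\vartheta},\qquad \vartheta=1-\frac{r+1+\kappa+d}{s+d}.\tag{7.5}$$

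Fix $x\in\bar U$ and a small $h>0$. The set $U\cap B_h(x)$ contains a ball $B'$ of radius $ch$. Let $P$ and $T$ be the Taylor polynomials at $x$ of $a^2$ and $\varphi$, of degrees $\kappa$ and $s-1$. A product of nonzero polynomials is nonzero, so scaling and compactness give
$$\int_{B'}|PT|\gtrsim h^d\sup_{B_h(x)}|P|\,\sup_{B_h(x)}|T|\gtrsim h^{d+\kappa}\sup_{B_h(x)}|T| .$$
On $B'$ we have $|a^2-P|\lesssim h^{\kappa+1}$ and $|\varphi-T|\lesssim h^s$. Hence there is $h_0>0$ such that, for $h\le h_0$ and $|\alpha|\le r+1$,
$$h^{r+1}|\partial^\alpha\varphi(x)|\lesssim\sup_{B_h(x)}|T|\lesssim h^{-d-\kappa}\Big(\int a^2|\varphi|+h^{s+d}\Big).$$
Choosing $h^{s+d}$ to be a small multiple of $\int a^2|\varphi|$ proves (7.5).

By (7.4) and (7.5), $\|w\|_{C^{r+1}}\lesssim Q^{\vartheta/2}$. Since $a^2\sigma=(\nabla w-e)\cdot J^\dagger$, a second use of (7.5) gives $\|\sigma\|_{C^{r+1}}\lesssim Q^{\vartheta^2/2}$. Choose $s_0$ so that $\vartheta^2\ge1-\varepsilon$ for $s\ge s_0$. Then (7.2) follows.

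*Step 3: sampling.* Put $Z_i=Y_i^2-\delta^2-a^2(X_i)$. Consider the four functionals that send $\varphi\in H^r(U)$ to
$$\frac{|U|}n\sum_i\varphi(X_i)-\int\varphi,\qquad \frac{|\partial U|}n\sum_i\varphi(\bar X_i)-\int_{\partial U}\varphi,\qquad \frac1n\sum_i\xi_i\varphi(X_i),\qquad \frac1n\sum_iZ_i\varphi(X_i).$$
Since $r>d/2$, each is an average of independent centered elements of the Hilbert space $H^r(U)^*$ with finite second moment. Its expected squared norm is therefore $O(1/n)$. With probability tending to one, all four norms are at most $\omega_n$, and $n^{-1}\sum(1+Y_i^2)^2\le C$. We work on this event.

*Step 4: the energy.* In the definition of $H$, take $J=J^\dagger+te$. Here $t>0$ is a constant so small that $|J|\le M$ and $t|\rho|\le1$. This gives
$$H(\rho,\nabla u)\ge2J^\dagger\cdot\nabla u-\rho a^2+t|e|^2,$$
with equality at $g^\dagger$. Since $M>\sup a$ and $w$ is bounded, we also have $2M|w|\ge cw^2-2(J^\dagger\cdot\nu)w$ on $\partial U$. Hence
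$$\Phi_i(g)-\Phi_i(g^\dagger)\ge|U|\big[t|e|^2+2J^\dagger\cdot\nabla w+Z_i\sigma\big](X_i)+|\partial U|\big[cw^2-2(J^\dagger\cdot\nu)w\big](\bar X_i).$$

Extend $\nu$ smoothly to $\bar U$. Each of $|e|^2$, $J^\dagger\cdot\nabla w$, $\sigma$, $w^2$ and $(J^\dagger\cdot\nu)w$ has $H^r$ norm $O(N)$. Moreover, $\int J^\dagger\cdot\nabla w=\int_{\partial U}(J^\dagger\cdot\nu)w$. By convexity, Step 3 and (7.2),
$$\bar\Phi'(g)[g-g^\dagger]\ge\bar\Phi(g)-\bar\Phi(g^\dagger)\ge cN^p-C\omega_nN.\tag{7.6}$$

*Step 5: the least-squares term.* Suppose that $a>0$ on $\bar U$. We show that
$$\bar L'(g)[g-g^\dagger]\ge-CN^3-C\omega_nN.\tag{7.7}$$
If $N$ exceeds a fixed small constant, this follows from (3.3).

Otherwise, the voltage gradient stays away from zero on the segment from $g^\dagger$ to $g$. The residuals
$$R_1=\Gamma(\rho)|\nabla u|-a,\qquad R_2=\nabla\cdot(\Gamma(\rho)\nabla u),\qquad R_3=w$$
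are then smooth functions of $g$ and its first two derivatives, and they vanish at $g^\dagger$. Put $\dot R_l=R_l'(g)[g-g^\dagger]$. Taylor's formula gives $R_l=O(N)$ and $\dot R_l=R_l+O(N^2)$ uniformly, so $R_l\dot R_l\ge-CN^3$.

The only other term in $\bar L'(g)[g-g^\dagger]$ is $-2n^{-1}\sum\xi_i\dot R_1(X_i)$. It is $O(\omega_nN)$, because $\|\dot R_1\|_{H^r}\lesssim N$. This proves (7.7).

Since $p<3$ and $N$ is bounded, $C\beta N^3$ is absorbed by $cN^p$ when $\beta_0$ is small. In both cases of (4.1), we obtain $\bar F'(g)[g-g^\dagger]\ge cN^p-C\omega_nN$. Young's inequality, with conjugate exponent $2/(1+\varepsilon)$, completes the proof of Lemma 4.4. ∎

### 7.3. The proof of the convergence rate

We compare the iterates with $\theta^*$, as in the analysis of wide networks in [2].

Condition on data and an initialization for which Lemmas 4.3 and 4.4 hold and $n^{-1}\sum(1+Y_i^2)^2\le C$. In Lemma 4.4, take for $B$ the bound from Lemma 4.3. Write $G_i(\theta)=\nabla_\theta F_i(g_\theta)$ and $N(\theta)=\|g_\theta-g^\dagger\|_{C^{r+1}}$. On the ball $|\theta-\theta^*|\le R+1$, the two lemmas and (3.3) give
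$$\frac1n\sum_i|G_i(\theta)|^2\le C,\qquad \bar G(\theta)\cdot(\theta-\theta^*)\ge cN(\theta)^p-C\omega_n^{2/(1+\varepsilon)}.\tag{7.8}$$
The linearization error $C/n$ has been absorbed into the last term.

Let $T$ be the first index at which $\theta_k$ is outside the ball. For $k\le\min\{T,K\}$, expanding the squares gives
$$|\theta_k-\theta^*|^2+2c\tau\sum_{l<k}N(\theta_l)^p\le R^2+C\tau K\omega_n^{2/(1+\varepsilon)}+\mathcal M_k+\mathcal S,\tag{7.9}$$
where
$$\mathcal M_k=2\tau\sum_{l<\min\{k,T\}}(\bar G-G_{i_l})(\theta_l)\cdot(\theta_l-\theta^*),\qquad \mathcal S=\tau^2\sum_{l<\min\{K,T\}}|G_{i_l}(\theta_l)|^2 .$$
The sequence $\mathcal M_k$ is a martingale. By Doob's inequality and (7.8),
$$\mathbb E\max_{k\le K}\mathcal M_k^2+\mathbb E\,\mathcal S\lesssim\tau^2K\lesssim n^{-\varepsilon}.$$
Also,
$$\tau K\omega_n^{2/(1+\varepsilon)}\lesssim n^{-\varepsilon^2/(1+\varepsilon)}\log^2n\to0.$$

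With probability tending to one, the right side of (7.9) is therefore below $(R+1)^2$ for all $k\le K$. On this event $T>K$, and
$$\frac1K\sum_{k<K}N(\theta_k)^p\lesssim\frac1{\tau K}\le n^{-(1-\varepsilon)}.$$
For any fixed $c'>0$, the fraction of indices $k<K$ with $N(\theta_k)>c'n^{-1/2+\varepsilon}$ is thus at most
$$Cn^{-(1-\varepsilon)+(1-2\varepsilon)/(1-\varepsilon)}=Cn^{-\varepsilon^2/(1-\varepsilon)}\to0 .$$
Finally, $\|\Gamma(\rho_\theta)-\gamma^\dagger\|_{C^2}+\|u_\theta-u^\dagger\|_{C^2}\lesssim N(\theta)$ on the ball. Choosing $c'$ small proves Theorem 4.5. ∎

### 7.4. The proofs for the substitution method

**Proof of Theorem 4.6.** Put
$$\rho_k=1/\gamma_k,\qquad \sigma_k=\rho_k-\rho^\dagger,\qquad j_k=J_k-J^\dagger,\qquad t_k=\rho_{k+1}/\rho_k,\qquad \mu_k=|J_k|^2-b^2t_k^2 .$$
The ratio $t_k$ lies in a fixed compact subset of $(0,\infty)$. The function $\mu_k$ records the truncation: $\rho_{k+1}=\rho_+$ where $\mu_k>0$, and $\rho_{k+1}=\rho_-$ where $\mu_k<0$. Since $\rho^\dagger$ stays away from both endpoints,
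$$(t_k-1)\mu_k\ge0,\qquad \sigma_{k+1}\mu_k\ge c|\mu_k|.\tag{7.10}$$
We also have
$$\nabla(u_k-u^\dagger)=\sigma_kJ^\dagger+\rho_kj_k.\tag{7.11}$$
Every $j_l$ is divergence free, and $u_k-u^\dagger\in H_0^1(U)$. Hence, for all $k$ and $l$,
$$\int\sigma_kJ^\dagger\cdot j_l=-\int\rho_k\,j_k\cdot j_l.\tag{7.12}$$

*Step 1: the energy decreases.* Let
$$d_k=\int b^2(t_k-1)^2+(t_k-1)\mu_k\ge0.$$
Since $\Psi_b(\rho_{k+1})\le\mathcal E_b(\rho_{k+1},u_k)$,
$$\Psi_b(\rho_k)-\Psi_b(\rho_{k+1})\ge\int\rho_k(t_k-1)\Big(\frac{|J_k|^2}{t_k}-b^2\Big)=\int\rho_k\Big(b^2(t_k-1)^2+\frac{(t_k-1)\mu_k}{t_k}\Big)\ge c\,d_k.\tag{7.13}$$

*Step 2: a Lyapunov function.* We use the relative entropy
$$\mathcal D_b(\rho)=2\int b^2\big(\rho-\rho^\dagger-\rho^\dagger\log(\rho/\rho^\dagger)\big),$$
which is comparable to $\|b(\rho-\rho^\dagger)\|^2$. A potential of this type was used for damped reweighted least squares in finite dimensions in [17].

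Both $2(t-1)$ and $2\log t$ equal $t^2-1+O((t-1)^2)$. Also, $b^2(t_k^2-1)=|J_k|^2-b^2-\mu_k$. Therefore
$$\mathcal D_b(\rho_{k+1})-\mathcal D_b(\rho_k)\le\int\sigma_k(|J_k|^2-b^2)-\int\sigma_k\mu_k+Cd_k .$$
By (3.2), the first integral is at most $-c\|j_k\|^2+C\|b^2-a^2\|_{L^1}$. For the second, write $\sigma_k=\sigma_{k+1}-\rho_k(t_k-1)$. Then (7.10) gives $\int\sigma_k\mu_k\ge c\|\mu_k\|_{L^1}-Cd_k$.

Define
$$V_k=\mathcal D_b(\rho_k)+C_0\big(\Psi_b(\rho_k)-\Psi_b(\rho^\dagger)\big),\qquad s_k=\|j_k\|^2+\|\mu_k\|_{L^1}+d_k .$$
For $C_0$ large enough, (7.13) yields
$$V_{k+1}+c\,s_k\le V_k+C\|b^2-a^2\|_{L^1}.\tag{7.14}$$

*Step 3: convergence of the currents.* In Steps 3–5 we take $b=a$. By (3.1), $V_k\ge0$, so $\sum_ks_k\lesssim V_0$. By (3.1) and (7.13), $\int\rho_k|j_k|^2$ is nonincreasing. Thus
$$\|j_k\|\lesssim\|j_l\|\qquad\text{for }k\ge l.\tag{7.15}$$
Taking $k=l=0$ in (7.12) gives $\|j_0\|\lesssim\|a\sigma_0\|$, so $V_0\lesssim\|a\sigma_0\|^2$. Hence $(k+1)\|j_k\|^2\lesssim\sum_ls_l\lesssim\|a\sigma_0\|^2$, which is (4.2).

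*Step 4: weak convergence.* Let $\sigma$ be a weak-$*$ cluster point of $(\sigma_k)$ in $L^\infty(U)$. Since $j_k\to0$ in $L^2$, (7.11) shows that $\sigma J^\dagger=\nabla w$ for some $w\in H_0^1(U)$.

Extend $w$ by zero and $u^\dagger$ to a function in $H^1(\mathbb R^d)$, and put $v=w^2/(1+w^2)$. The field $v\nabla u^\dagger\in L^2(\mathbb R^d)$ has distributional curl $\partial_iv\,\partial_ju^\dagger-\partial_jv\,\partial_iu^\dagger$. This vanishes, because $\nabla v$ is parallel to $\nabla u^\dagger$. So $v\nabla u^\dagger=\nabla P$ for some $P\in H^1_{\rm loc}(\mathbb R^d)$.

The function $P$ is constant on the connected set $\mathbb R^d\setminus\bar U$. Subtracting this constant, we have $P\in H_0^1(U)$. It follows that
$$0=\int J^\dagger\cdot\nabla P=\int v\rho^\dagger a^2 .$$
As $a>0$ almost everywhere, $w=0$ and then $\sigma=0$. Therefore $\sigma_k\to0$ weakly-$*$.

*Step 5: strong convergence.* We test the earlier increments against the current error. This adapts a device of Hanke, Neubauer and Scherzer [7], with the exact identity (7.12) in place of their local cone condition.

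Since $|J_l|^2-a^2=2J^\dagger\cdot j_l+|j_l|^2$, the expansion of the logarithm in Step 2 gives
$$\|a^2\log t_l-J^\dagger\cdot j_l\|_{L^1}\lesssim s_l .$$
For $k\ge l$, boundedness of $\sigma_k$ together with (7.12) and (7.15) then gives
$$\Big|\int a^2\sigma_k\log t_l\Big|\lesssim\|j_k\|\,\|j_l\|+s_l\lesssim s_l .$$
Fix $l_0$ and sum over $l_0\le l<k$. Since $\sigma_k\log(\rho_k/\rho^\dagger)\ge\sigma_k^2/\rho_+$, we obtain
$$\frac{\|a\sigma_k\|^2}{\rho_+}\le\int a^2\sigma_k\log\frac{\rho_{l_0}}{\rho^\dagger}+C\sum_{l\ge l_0}s_l .$$
By Step 4, the integral on the right tends to zero as $k\to\infty$. Letting $l_0\to\infty$ afterwards gives $\|a\sigma_k\|\to0$.

Thus $\sigma_k\to0$ in measure and, being bounded, in every $L^q$ with $q<\infty$. The convergence of $u_k$ follows from (7.11). This proves (i), and also shows that $V_k\to0$.

*Step 6: noisy data.* A superscript $\eta$ refers to the data $b^\eta$. We first show by induction that $\rho_l^\eta\to\rho_l$ in measure as $\eta\to0$, for each fixed $l$.

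If this holds for $l$, the argument for (7.12) and dominated convergence give
$$\|J_l^\eta-J_l\|\lesssim\|(\rho_l^\eta-\rho_l)J_l\|\to0.$$
The update is a continuous function of $(b,|\nabla u|)$ where $b>0$, and $a>0$ almost everywhere. So the claim holds for $l+1$. It follows that $V_l^\eta\to V_l$ for each $l$.

Since $\|(b^\eta)^2-a^2\|_{L^1}\lesssim\eta$, (3.1) and (7.14) give, whenever $k(\eta)\ge l$,
$$c\,\|a\sigma^\eta_{k(\eta)}\|^2-C\eta\le V^\eta_{k(\eta)}\le V_l^\eta+C\eta\,k(\eta).$$
Let $\eta\to0$ and then $l\to\infty$. This proves (ii). ∎

**Proof of Corollary 4.7.** Let $w=u_k-u^\dagger\in H^1_0(U)$. By (7.3) and (7.11),
$$\int\rho^\dagger a^2w^2=-2\int w\rho_k\,\mathbf v\cdot j_k,$$
so $\|w\|\lesssim\|j_k\|$. For $\varphi\in H^1(U)$, integration by parts gives
$$\Big|\int\sigma_k\varphi\Big|=\Big|\int(\nabla w-\rho_kj_k)\cdot\frac{\varphi J^\dagger}{a^2}\Big|\lesssim\|j_k\|\,\|\varphi\|_{H^1}.$$
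Taking $\varphi=\Pi_h\sigma_k$ and using (4.2), we find $\|\Pi_h\sigma_k\|\lesssim h^{-1}k^{-1/2}\|\sigma_0\|$.

Truncation does not increase the distance to $\rho^\dagger$. For $C_1$ large, one cycle therefore turns an error $\|\sigma_0\|$ into an error of at most $\frac12\|\sigma_0\|+Ch^\ell$. After $O(\log(1/h))$ cycles, the error is $O(h^\ell)$. ∎
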